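# Toric grammars with greedy parsing: universal estimates and doubly exponential convergence times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the toric grammar model of Catoni and Mainguy, a language is estimated through the invariant measure of a Markov chain that recombines the sentences of a text. We ask what can be guaranteed about this estimate beyond its existence. We assume that the reference grammar is fixed, that merges are uniform, and that parsing is greedy: each split is drawn with probability proportional to a weight attached to its rule. Given two estimators on finite sets, both computable in linear space, we build a grammar without recursion and a coding of the observations by sentences. For all positive weights and all large sample sizes $n$, the law of the last word under the language model approximates the first estimator, while its Monte Carlo simulation approximates the second at all times between $\exp(n^4)$ and $\exp(2^n)$. It follows that the language model may fail to converge as the sample grows, or may converge to an uncomputable value. It also follows that the simulation of a fixed grammar may need a time doubly exponential in the number of words, and we prove a matching upper bound. For the same grammar, no choice of probabilities allowed by the model brings the mixing time below an exponential.

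## 1. Introduction to the convergence problem

Let $\mathcal T=\sum_{i=1}^n\delta_{s_i}$ be a text, that is, an unordered sample of sentences. Catoni and Mainguy [1] smooth it by running a Markov chain $\mathcal T_0=\mathcal T,\mathcal T_1,\dots$ on texts. Each step cuts the sentences into constituents, following a reference grammar $\mathcal R$, and pastes the constituents back at random. They prove that the chain stays in a finite recurrent class. Hence, almost surely,

$$Q_t=\frac1{nt}\sum_{j=1}^t\mathcal T_j\;\xrightarrow[t\to\infty]{}\;\widehat Q_{\mathcal R,\mathcal T},$$

and the limit is their language model.

This leaves two questions. How large must $t$ be? The experiment in [1] uses fifty steps, and no rate is proved there. And how does $\widehat Q_{\mathcal R,\mathcal T}$ behave as $n$ grows? For a kernel estimate with a fixed kernel, one observation has influence at most $1/n$ and the law of large numbers gives a limit. One might hope for similar properties here.

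Both questions depend on the probabilities of the elementary moves, which [1] only requires to be positive. We study the most direct choice, the *greedy* kernel. It draws splits one after another according to fixed weights on the rules, and draws merges uniformly. For greedy kernels with a fixed reference grammar we obtain three results.

- **Universality.** After a suitable coding, any estimator on finite sets that is computable in linear space is, asymptotically, the law of the last word under a toric language model. The simulation can be made to return any other such estimator for a doubly exponential time (Theorem 6.1).
- **Instability.** Changing one word of the sample can move the language model by almost $1$ in total variation. The model need not converge on i.i.d. samples, and the probability of an event can tend to an uncomputable number (Propositions 6.2 and 6.3).
- **The worst convergence time.** On texts of $W$ words, $\exp(e^{CW})$ steps always suffice. For one grammar, $\exp(e^{cW})$ steps are needed, on texts made of copies of a single sentence (Theorem 7.1).

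For that grammar, an exponential lower bound on the mixing time holds for every choice of probabilities, greedy or not (Proposition 7.2).

## 2. Toric grammars and greedy parsing

The ideas of [1] were continued in the theory of Markov substitute processes. These form exponential families [2], and Mainguy [3] relates them to crossing-over dynamics on large samples. Here we keep the original split and merge chain, for which we know of no earlier lower bound on the convergence time. Related constructions in other fields are discussed in Section 8.

Let us recall the model. Sentences are nonempty strings over a finite dictionary $D$. The reference grammar $\mathcal R$ provides a finite number $|\mathcal R|$ of *local expressions* $[_i\,b$. Here $i\ge1$ is a *label*, and $b$ is a nonempty string of words and closing brackets $]_j$, other than a single bracket. One step of the chain has two stages.

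1. **Parsing.** Each sentence $s$ becomes a global expression $[_0\,s$. A *split* replaces an occurrence of $b$ in a global expression by $]_i$, where $[_i\,b$ belongs to $\mathcal R$, and sets a copy of $[_i\,b$ aside. It may not reduce the expression to $[_0\,]_i$. Splits are made until none is possible.
2. **Production.** A *merge* uses up an expression $[_i\,b$ that was set aside, substituting $b$ for a bracket $]_i$ of another expression. Merges are made until none is possible, and the outcome is conditioned on being a text.

**Definition 2.1.** A kernel $q$ on texts is *admissible* if both stages are time homogeneous Markov chains giving positive probability to every available move. It is *greedy with weights* $\lambda$ if each available split has probability proportional to a fixed weight $\lambda([_i\,b)>0$, and all available merges are equally likely. Moves are counted with multiplicity.

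For instance, $\lambda$ may be constant, or may be the weights carried by $\mathcal R$. All admissible kernels have the same positive entries, and they preserve the number of occurrences of each word.

We use the following facts from [1, Propositions 5.1, 5.2 and 7.2]. Parsing a text of $W$ words takes at most $2W$ splits. Any parse can be merged back, so that $q(\mathcal T,\mathcal T)>0$. Every text $\mathcal T$ lies in a finite closed communicating class. If $\widehat q$ is the invariant law of this class, then

$$\widehat Q_{\mathcal R,\mathcal T}=\frac1n\sum_{\mathcal T'}\widehat q(\mathcal T')\,\mathcal T'.$$

We write $\|\cdot\|$ for the total variation distance, normalized to be at most $1$.

**Definition 2.2.** A grammar is *flat* if its strings $b$ contain no bracket and no string has two labels. We call these strings its *constituents* and write $\lambda(b)$ for their weights.

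A flat grammar has no recursion and is left unchanged by the label identification rule of [1]. Its production stage always ends with a text. Under a greedy kernel, this stage permutes the extracted constituents uniformly within each label.

**Definition 2.3.** For $\mathbf n\in\mathbb N^d$, put $|\mathbf n|=\sum_jn_j$. A *linear space estimator* is a map $F:\mathbb N^d\to\mathbb N^r$, with $r\ge2$, that satisfies $|F(\mathbf n)|=|\mathbf n|$ and is computable by a deterministic Turing machine in space $O(|\mathbf n|)$.

Thus $F$ turns the counts of a sample of size $n$ into a law $F(\mathbf n)/n$ on $r$ points.

## 3. A roadmap towards a programmable language model

Consider a fragment $abc$ of a sentence, with three constituents $ab$, $bc$ and $c$ of equal weights. It has two complete parses, $\{bc\}$ and $\{ab,c\}$. The greedy parser finds the second with probability $2/3$, because extracting $ab$ first rules out $bc$. So a constituent that can only be exchanged with itself still changes the odds between other exchanges.

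We use such a constituent as a decoy. A short sequence of rewritings makes it appear and then disappear, and the two biases do not cancel. This sequence works as a ratchet. A Turing machine written inside a sentence can turn the ratchet exponentially many times, in either direction. It can therefore create doubly exponential ratios in the invariant measure.

There are two difficulties. First, the chain only exchanges constituents. To rewrite $u$ as $v$ somewhere, it must rewrite $v$ as $u$ elsewhere, and a text of linear size cannot hold the supplies for an exponentially long computation. We will recycle the used constituents word by word. Second, all sentences are parsed and recombined at once. We will arrange the overlaps between constituents so that the invariant measure is nevertheless an explicit product.

This measure favours texts in which a single machine has collected all the observations, together with those output words that should not appear at the ends of sentences. Conservation of words then forces the desired estimate.

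## 4. Non stochastic recombination

Fix two linear space estimators $F,G:\mathbb N^d\to\mathbb N^r$. Let $\Sigma=\{\iota_1,\dots,\iota_d,o_1,\dots,o_r\}$ be a set of input and output words.

### 4.1. The machine

A *configuration* is a string $\vdash y\dashv\Delta$ in which one state has been inserted somewhere before $\dashv$. The *tape* $y$ is written in a finite alphabet $\Gamma$, disjoint from $\Sigma$ and containing a blank $\square$. The *deposit* $\Delta$ belongs to $\Sigma^*$. Ordinary instructions are rewritings of the forms

$$\mathsf qa\to b\mathsf q',\qquad \mathsf qa\to\mathsf q'b,\qquad a\mathsf q\to\mathsf q'a,$$

$$\mathsf q{\dashv}\to\mathsf q'\square{\dashv},\qquad \mathsf q\square{\dashv}\to\mathsf q'{\dashv},\qquad \mathsf q{\dashv}x\to\mathsf q'{\dashv}.$$

Here $x\in\Sigma$, and either $a,b\in\Gamma$, or $a=b={\vdash}$, or, in the second form only, $a=b={\dashv}$. These forms describe a Turing machine that can also read and delete the first word of its deposit. A left move is the second form followed by the third.

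There are two more instructions, the *clicks* ${\vdash}\mathsf p_\pm\to{\vdash}\mathsf p'_\pm$, with signs $\pm1$. No other instruction applies in the states $\mathsf p_\pm$, and none applies in the final state $\mathsf q_0$. The machine is deterministic. Every instruction, applied forwards or backwards, turns a configuration into a configuration.

Let $\mathbf m\in\mathbb N^d$ with $m=|\mathbf m|\ge1$, and let $H$ be one of the two symbols $F,G$. Define a sequence of signs $\sigma_1,\dots,\sigma_L$, depending on $m$ and $H$:

- for $H=G$, it consists of $(2m)^3$ plus signs;
- for $H=F$, it consists of $3^m$ minus signs followed by $3^m+(2m+1)^3$ plus signs.

For $1\le k\le L$, let $\langle\mathbf m,H,k\rangle$ be a tape coding $\mathbf m$ in unary, the symbol $H$, and $k$ in binary. Put

$$\Delta(\mathbf m,H)=\iota_1^{m_1}\cdots\iota_d^{m_d}\;o_1^{\,m-H_1(\mathbf m)}\cdots o_r^{\,m-H_r(\mathbf m)},$$

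$$\gamma(\mathbf m,H,k)={\vdash}\,\mathsf p_{\sigma_k}\langle\mathbf m,H,k\rangle\dashv\Delta(\mathbf m,H).$$

After a click, the machine runs the following program.

1. Check that the tape is a code $\langle\mathbf m,H,k\rangle$ and that the click had sign $\sigma_k$. If not, block.
2. If $k\ge2$, replace the tape by $\langle\mathbf m,H,k-1\rangle$, return to its beginning and enter $\mathsf p_{\sigma_{k-1}}$.
3. If $k=1$, delete the prefix $\Delta(\mathbf m,H)$ from the deposit, blocking if it is not there. Then erase the tape and enter $\mathsf q_0$ next to $\dashv$.

The states $\mathsf p_\pm$ and $\mathsf q_0$ are entered nowhere else. On a valid code, the program uses space $O(m)$.

A configuration is *terminating* if its run reaches $\gamma_0={\vdash}\mathsf q_0{\dashv}$. Its *height* $V$ is the sum of the signs of the clicks in this run.

**Lemma 4.1.** *Each $\gamma(\mathbf m,H,k)$ is terminating, and the configurations in its run have length $O(m)$. Conversely, let $\gamma$ be terminating with $k\ge1$ clicks. Its first click is made from some $\gamma(\mathbf m,H,k)$, its deposit ends with $\Delta(\mathbf m,H)$, and $V(\gamma)=\sigma_1+\dots+\sigma_k$.*

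*Proof.* The first assertion follows from the program. For the second, the check that follows the first click must succeed. The counter then equals the number of clicks in the run, whose signs are $\sigma_k,\dots,\sigma_1$. The run ends with an empty deposit only if the deposit at the first click was $\Delta(\mathbf m,H)$. Finally, instructions change the deposit only by deleting its first word. ∎

We say that such a $\gamma$ has *type* $(\mathbf m,H,k)$ and *size* $m$. If its run has no click, we put $k=m=0$.

### 4.2. The grammar and the sentences

The dictionary has four disjoint parts:

- the *heads*, which are the states and four new words $\alpha,\beta,\omega,z$;
- the set $A=\Gamma\cup\{\vdash,\dashv,\bullet,\circ,\diamond,f_+,f_-\}$;
- the set $\Sigma$;
- two separators $\#$ and $\mu$.

A *clause* is a string with exactly one head and no separator. Put

$$Z_0=\{z\}\cup\{az,\ za:a\in A\}\cup\{{\diamond}h,\ h{\diamond}:h\text{ a head},\ h\ne z\},\qquad Z=Z_0\cup\{zx:x\in\Sigma\}.$$

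Name the two sides of each click as follows:

$$\mathrm{lo}_+={\vdash}\mathsf p'_+,\qquad\mathrm{hi}_+={\vdash}\mathsf p_+,\qquad\mathrm{lo}_-={\vdash}\mathsf p_-,\qquad\mathrm{hi}_-={\vdash}\mathsf p'_-.$$

A configuration $\mathrm{hi}_\pm y$ is terminating if and only if $\mathrm{lo}_\pm y$ is, and then $V(\mathrm{hi}_\pm y)=V(\mathrm{lo}_\pm y)+1$.

**Definition 4.1.** Consider the graph whose edges, called *pairs*, are:

1. $\{u,v\}$, for each ordinary instruction $u\to v$;
2. $\{\mathrm{lo}_\pm,\ {\bullet}f_\pm\alpha\}$, $\{\alpha,\beta\}$, $\{f_\pm\beta,\ f_\pm{\circ}\beta\}$ and $\{{\bullet}f_\pm{\circ}\alpha,\ \mathrm{hi}_\pm\}$;
3. $\{\omega o_i,\omega o_j\}$, for $i\ne j$;
4. $\{z,u\}$, for $u\in Z\setminus\{z\}$.

Add two isolated vertices, ${\circ}\alpha$ and the *decoy* $\mu{\bullet}$. The flat grammar $\mathcal R$ has the vertices as constituents, with one label for each connected component.

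Let $K$ be an integer, to be fixed in Lemma 4.3. The sentence $s_j$ is made of the clauses

$$z\iota_j,\qquad zo_2,\ \dots,\ zo_r,\qquad K\text{ copies of each element of }Z_0,\qquad\gamma_0,\qquad\omega o_1.$$

They are separated by $\#$, except that the separator before $\gamma_0$ is $\mu$. The sentences $s_1,\dots,s_d$ differ in one word only. We call the clause after $\mu$ the *machine clause*, the last clause the *output clause*, and the others *stores*.

The pairs of the second kind replace each click by a path

$$\mathrm{lo}_\pm y\;\leftrightarrow\;\underbrace{{\bullet}f_\pm\alpha\,y}_{\gamma^1}\;\leftrightarrow\;\underbrace{{\bullet}f_\pm\beta\,y}_{\gamma^2}\;\leftrightarrow\;\underbrace{{\bullet}f_\pm{\circ}\beta\,y}_{\gamma^3}\;\leftrightarrow\;\underbrace{{\bullet}f_\pm{\circ}\alpha\,y}_{\gamma^4}\;\leftrightarrow\;\mathrm{hi}_\pm y.\tag{4.1}$$

When $\mathrm{lo}_\pm y$ is terminating, we call $\gamma^1,\dots,\gamma^4$ *intermediate* and give them its height, type and size.

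Fix $\mathbf n\in\mathbb N^d$ with $n=|\mathbf n|\ge2$, and put $\mathcal T(\mathbf n)=\sum_jn_j\delta_{s_j}$. We number the sentences, so that a state $X$ of the chain becomes an ordered list of $N=O(n)$ clauses. Let $X_0$ be the initial state and $\Omega$ the set of states reachable from it.

**Lemma 4.2.** *Throughout $\Omega$, each sentence keeps its sequence of separators. Its output clause has the form $\omega o_i$, and its machine clause is terminating or intermediate. In one step, the number $k$ of a machine clause changes by at most $2$. If $k\ge3$ after the step, then $(\mathbf m,H)$ has not changed.*

*Proof.* The decoy is alone in its label, and every other constituent is a clause. So a step replaces, in each clause, at most one constituent by another with the same label. Such a replacement is a succession of rewritings by distinct pairs.

Machine and output clauses contain neither $z$ nor $\diamond$, so pairs of the fourth kind do not apply to them. By determinism, the successor and all predecessors of a terminating configuration are terminating. The only rewritings of an intermediate clause are those in (4.1).

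The type changes only across the two pairs $\{{\bullet}f_\pm{\circ}\alpha,\mathrm{hi}_\pm\}$. Each changes $k$ by one, and preserves $(\mathbf m,H)$ unless one side has $k=0$. ∎

The next lemma says that a linear supply of words is enough for the whole computation.

**Lemma 4.3.** *There is $K$, independent of $\mathbf n$, with the following property. For $H\in\{F,G\}$, there is a path of positive probability from $X_0$ to a state $X_H$ whose first machine clause is $\gamma(\mathbf n,H,L)$. Along this path, that clause retraces the run of $\gamma(\mathbf n,H,L)$, with clicks expanded as in (4.1), and the other machine clauses stay equal to $\gamma_0$.*

The proof is in Appendix A.1. We fix this $K$ from now on.

## 5. Random parsing and the invariant measure

Fix weights $\lambda$, and let $P$ be the greedy kernel on $\Omega$. Put

$$\rho=\frac{1+\lambda(\mu{\bullet})/\lambda(\alpha)}{1+\lambda(\mu{\bullet})/\bigl(\lambda(\alpha)+\lambda({\circ}\alpha)\bigr)}.$$

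Then $\rho>1$ for all weights, and $\rho=4/3$ for equal weights. Let $V(X)$ be the sum of the heights of the machine clauses of $X$. In what follows, $C$ denotes constants independent of $\mathbf n$.

**Proposition 5.1.** *The kernel $P$ is reversible with respect to a product measure $w$ satisfying*

$$e^{-Cn}\rho^{V(X)}\le w(X)\le e^{Cn}\rho^{V(X)}.$$

*Moreover $|\Omega|\le e^{Cn}$, and every positive entry of $P$ is at least $e^{-Cn\log n}$.*

*Proof.* Greedy parsing can be realized by giving each occurrence of a constituent $u$ an independent exponential clock of rate $\lambda(u)$. The occurrence is extracted when its clock rings, if it is still intact. We count a decoy as belonging to the machine clause that it overlaps. Occurrences in different clauses are then disjoint, so the clauses are parsed independently.

Every clause contains a constituent covering its head, since this holds initially and is preserved. Exactly one such constituent is extracted. Let $p(u\mid\gamma)$ be the probability that it is $u$, and let $\Lambda(\gamma)$ be the total weight of the occurrences belonging to $\gamma$. These quantities, like those below, depend on whether $\gamma$ is a machine clause.

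Suppose first that $\gamma$ is not an intermediate machine clause. There is no decoy, and all occurrences overlap at the head, so $p(u\mid\gamma)=\lambda(u)/\Lambda(\gamma)$. Put $w(\gamma)=\Lambda(\gamma)\rho^{V(\gamma)}$, with $V=0$ for stores and output clauses.

In an intermediate machine clause the decoy is present, and the other constituents are as follows.

| Clause | Overlapping the decoy | Disjoint from the decoy |
|---|---|---|
| $\gamma^1$ | ${\bullet}f_\pm\alpha$ | $\alpha$ |
| $\gamma^2$ | none | $\beta$, $\ f_\pm\beta$ |
| $\gamma^3$ | none | $\beta$, $\ f_\pm{\circ}\beta$ |
| $\gamma^4$ | ${\bullet}f_\pm{\circ}\alpha$ | $\alpha$, $\ {\circ}\alpha$ |

Let $S_i$ be the total weight of the last column in row $i$, and put $b_i=1+\lambda(\mu{\bullet})/S_i$. Note that $b_1/b_4=\rho$.

A constituent that overlaps the decoy is extracted only if it rings first, so $p(u\mid\gamma^i)=\lambda(u)/\Lambda(\gamma^i)$. One that is disjoint from the decoy can also be extracted after it, so

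$$p(u\mid\gamma^i)=\frac{\lambda(u)}{\Lambda(\gamma^i)}+\frac{\lambda(\mu{\bullet})}{\Lambda(\gamma^i)}\,\frac{\lambda(u)}{S_i}=\frac{b_i\,\lambda(u)}{\Lambda(\gamma^i)}.$$

Put $w(\gamma^i)=\Lambda(\gamma^i)\rho^{V(\gamma^i)}b_1/b_i$.

We claim that

$$\varphi(x,u,y)=\frac{w(xuy)\,p(u\mid xuy)}{\lambda(u)}$$

is unchanged when $u$ is replaced by the other member of a pair. Outside intermediate clauses $\varphi=\rho^V$, and ordinary instructions preserve $V$. It remains to check the five edges of (4.1). Write $V=V(\mathrm{lo}_\pm y)$. Both ends of the first edge give $\rho^V$. Both ends of each of the next three give $b_1\rho^V$. The ends of the last give $\rho^Vb_1/b_4$ and $\rho^{V+1}$, which are equal. Hence $\varphi(x,u,y)$ depends on $u$ only through its label.

For $X=(\gamma_1,\dots,\gamma_N)$, put $w(X)=\prod_iw(\gamma_i)$. Then

$$w(X)P(X,X')=\sum\ \Pi(\mathbf u,\mathbf u')\prod_{i=1}^N\varphi(x_i,u_i,y_i)\,\lambda(u_i).$$

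The sum runs over all decompositions $\gamma_i=x_iu_iy_i$ and $\gamma'_i=x_iu'_iy_i$ in which $u_i$ and $u'_i$ have the same label. The factor $\Pi(\mathbf u,\mathbf u')$ is the probability that a uniform permutation within labels turns $\mathbf u$ into $\mathbf u'$. It is symmetric, and it vanishes unless $\mathbf u'$ is a rearrangement of $\mathbf u$. Every term is therefore symmetric in $X$ and $X'$, which proves reversibility.

Each $w(\gamma)\rho^{-V(\gamma)}$ lies between two positive constants, which gives the bounds on $w$. A state has $O(n)$ words, which bounds $|\Omega|$. Finally, a positive entry of $P$ is at least $(\min p)^N/N!$. ∎

## 6. Language models

We can now state the main result. For a law $Q$ on sentences, let $\ell(Q)$ be the law of the last word. We identify laws on $\{o_1,\dots,o_r\}$ with vectors in $\mathbb R^r$.

**Theorem 6.1.** *Let $F,G:\mathbb N^d\to\mathbb N^r$ be linear space estimators, and let $\mathcal R,s_1,\dots,s_d$ be the flat grammar and the sentences built from them. For every greedy kernel there is $c>0$ such that the following holds whenever $n=|\mathbf n|$ is large enough.*

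*(a) The language model satisfies*

$$\bigl\|\ell\bigl(\widehat Q_{\mathcal R,\mathcal T(\mathbf n)}\bigr)-F(\mathbf n)/n\bigr\|\le e^{-cn^2}.$$

*(b) The simulation started from $\mathcal T(\mathbf n)$ satisfies*

$$\mathbb E\,\bigl\|\ell(Q_t)-G(\mathbf n)/n\bigr\|\le e^{-cn^2}\qquad\text{for }\ \exp(n^4)\le t\le\exp(2^n).$$

*(c) From a suitable text in the same communicating class, the bound in (b) holds for all $1\le t\le\exp(2^n)$.*

The proof is in Appendix A.2. Machines of size $n$ carrying the symbol $F$ reach the greatest height, so they determine the invariant measure. To get there, however, they must pass through height $-3^n$. Until this happens, the chain settles on the next best choice, a machine of size $n$ carrying $G$.

In particular, a simulation may look converged over a doubly exponential range of times and still be unrelated to the language model. Part (a) also limits what can be proved about large samples.

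**Proposition 6.2.** *There are a flat grammar and two sentences $s_1,s_2$, differing in one word, with the following properties for every greedy kernel. In a sample of size $n$ from $\{s_1,s_2\}$, replacing one $s_1$ by $s_2$ moves the language model by at least $1-2e^{-cn^2}$, for $n$ large. For an i.i.d. sample from any law on $\{s_1,s_2\}$ that charges $s_1$, the language model almost surely has no limit in total variation.*

*Proof.* Apply Theorem 6.1(a) with $F(\mathbf n)=(n,0)$ for $n_1$ even and $F(\mathbf n)=(0,n)$ for $n_1$ odd. In the i.i.d. case, the parity of $n_1$ almost surely changes infinitely often. ∎

**Proposition 6.3.** *Consider greedy kernels with equal weights, and let $p\in[0,1]$. The following are equivalent.*

1. *For some reference grammar $\mathcal R$, sentence $s$ and word $o$, we have $\ell(\widehat Q_{\mathcal R,n\delta_s})(o)\to p$ as $n\to\infty$.*
2. *The number $p$ is the limit of a computable sequence of rationals.*

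*Proof.* The class of $n\delta_s$ is finite and computable, and its transition probabilities are computable rationals. So its invariant law is rational and computable, and 1 implies 2.

Conversely, take a program that prints rationals in $[0,1]$ converging to $p$. Let $p_n$ be the last one completed within $n$ steps, or $0$ if there is none. Then $p_n\to p$, and $F(n)=(\lfloor np_n\rfloor,\ n-\lfloor np_n\rfloor)$ is a linear space estimator. Apply Theorem 6.1(a) with $d=1$. ∎

One possible limit is the uncomputable number $\sum2^{-i}$, summed over the indices $i\ge1$ of halting programs.

## 7. Convergence times

Let $t_{\rm MC}(\mathcal T)$ be the least integer $t_0$ such that the simulation started from $\mathcal T$ satisfies $\mathbb E\|Q_t-\widehat Q_{\mathcal R,\mathcal T}\|\le1/4$ for all $t\ge t_0$.

**Theorem 7.1.** *(a) For every reference grammar and every greedy kernel, there is $C$ such that $t_{\rm MC}(\mathcal T)\le\exp(e^{CW})$ for every text of $W$ words.*

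*(b) There are a flat grammar and a sentence $s$ such that, for every greedy kernel, $t_{\rm MC}(n\delta_s)>\exp(2^n)$ for all large $n$. Here $W=n|s|$.*

*Proof.* Part (a) is proved in Appendix A.3. For (b), take $d=1$, $F(n)=(0,n)$ and $G(n)=(n,0)$. By Theorem 6.1, the expected error at time $\lfloor\exp(2^n)\rfloor$ is at least $1-2e^{-cn^2}$. ∎

One may ask whether better probabilities would remove the problem. In this example they remove exactly one of the two exponentials. Let $t_{\rm mix}(n)$ be the least $t$ such that $\|q^t(\mathcal T',\cdot)-\widehat q\|\le1/4$ for every $\mathcal T'$ in the class of $n\delta_s$.

**Proposition 7.2.** *For the grammar and sentence of Theorem 7.1(b), every admissible kernel has $t_{\rm mix}(n)>3^n/4$ for all $n\ge2$. Some admissible kernel has $t_{\rm mix}(n)\le e^{Cn\log n}$ for all $n\ge2$.*

*Proof.* Consider the largest value of $k$ among the machine clauses of a text. It equals $0$ at $X_0$, exceeds $3^n$ at $X_F$, and changes by at most $2$ per step. For $t\le3^n/4$, the laws at time $t$ from these two texts have disjoint supports. One of them is therefore at distance at least $1/2$ from $\widehat q$.

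For the upper bound, give the decoy weight $3^{-W}$ and every other constituent weight $1$. Splits preserve $W$, so this defines an admissible kernel. On each class, the reversibility computation of Proposition 5.1 applies with $\rho\le1+3^{-n}$. We also have $1\le\Lambda\le|\mathcal R|$, $1\le b_i\le2$ and $p(u\mid\gamma)\ge1/|\mathcal R|$.

The sizes of the machines add up to at most $n$, the number of input words, so $|V(X)|\le C3^n$. Hence every state has invariant probability at least $e^{-Cn}$. Every positive entry of $P$, including each diagonal entry, is at least $e^{-Cn\log n}$. Cheeger's inequality and the bound on the diagonal show that the absolute spectral gap is at least $e^{-Cn\log n}$, for a larger $C$. The mixing time is at most the inverse of this gap times $\log(4e^{Cn})$, rounded up [12, Chapters 12 and 13]. ∎

## 8. Comparison with other models

### 8.1. Comparison with rewriting and recombination systems

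Simulating a deterministic machine by symmetric rewriting goes back to Post [4], and Lemma 4.2 uses his argument. The picture of a computation as a biased random walk along its trajectory is Bennett's [5]. Recombination is also known to compute. Denninghoff and Gatterdam [6] proved undecidability for splicing systems with multiplicities. Arora, Rabani and Vazirani [7] proved that simulating quadratic dynamical systems is PSPACE-complete.

The last two results concern reachability and the evolution over a given time. Theorem 6.1 prescribes a marginal of the invariant measure at every large sample size, with one finite grammar. The bias it needs is not supplied through the rates, since the weights are arbitrary. It comes from the difference between filling a space sequentially and filling it uniformly, which Widom [8] pointed out for hard spheres.

### 8.2. Comparison with other slow or uncomputable dynamics

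Probabilistic machines can have expected running times doubly exponential in their space [9]. Chazelle [10] obtains even longer times for systems whose transition matrix depends on their current distribution. Theorem 7.1(a) rules out such times for greedy kernels.

Rojas and Yampolsky [11] construct quadratic maps whose typical long time averages are uncomputable. Here, with equal weights, the long time average is computable for each text. Uncomputability appears only in the large sample limit.

## 9. Conclusion

The finiteness and recurrence theorems of [1] guarantee that the language model exists and that its simulation converges. For greedy kernels and arbitrary fixed grammars, we have seen how little can be added:

- the best general bound on the simulation time is doubly exponential;
- there is no general law of large numbers, and the influence of one sentence need not vanish;
- excluding recursion or changing the fixed weights of the rules does not help.

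Our examples are artificial, and their reference grammar is given in advance. We do not claim that the learning process of [1] would produce it. Nor do we assume that the sampling law belongs to the model, so consistency in well specified cases is not contradicted. Positive results must use some restriction of this kind, or a different parser. Whether the same phenomena occur with the learnt grammar $\widehat{\mathcal R}(\mathcal T)$ remains open.

## Appendix A. Proofs

### A.1. Recycling constituents, proof of Lemma 4.3

A *swap* exchanges two constituents with the same label, lying in different clauses, and changes nothing else. Every swap has positive probability. We use only swaps.

Choose one store equal to $z$ as a *workbench*. The other stores form the *stock*, which we record as a vector in $\mathbb Z^Z$ with basis $([u])_{u\in Z}$. We can replace an occurrence of $u\in Z$ in the workbench by a different $v\in Z$, by swapping with a store equal to $v$. This subtracts $[v]-[u]$ from the stock, and we call this vector the *cost* of the operation. A sequence of operations is feasible as long as the stock stays nonnegative.

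Write $\overline u=[u]-[z]$. For a clause $xhy$ with head $h\ne z$ and $x\in A^*$, put

$$\theta(xhy)=\overline{{\diamond}h}+\sum_{a\text{ in }x}\overline{az}+\sum_{a\text{ in }y}\overline{za},$$

where words are counted with multiplicity.

**Building a constituent.** Let $v$ belong to a pair of one of the first three kinds. Then $v=hy$ or $v=xh$, with $h\ne z$ and $x\in A^*$. We turn the workbench $z$ into ${\diamond}v{\diamond}$.

If $v=hy$, we insert the words of $y$ one at a time, starting from the last:

$$z\to z{\diamond}\to\cdots\to zy{\diamond}\to{\diamond}hy{\diamond}.$$

If $v=xh$ with $x$ nonempty, we use

$$z\to z{\diamond}\to{\diamond}h{\diamond}\to{\diamond}z\to\cdots\to{\diamond}xz\to{\diamond}xh{\diamond}.$$

Here the third operation replaces $h{\diamond}$ by $z$ and the last does the reverse, so their costs cancel. In both cases the total cost is $\overline{z{\diamond}}+\theta(v)$.

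**One rewriting.** Suppose that a machine or output clause $\gamma$ is to become $\gamma'$, by a rewriting $u\to v$ along a pair. Build ${\diamond}v{\diamond}$ and swap $v$ with the occurrence of $u$ in $\gamma$. Then dismantle ${\diamond}u{\diamond}$ by reversing its construction. The workbench is again $z$, the number of operations is bounded, and the net cost is

$$\theta(v)-\theta(u)=\theta(\gamma')-\theta(\gamma).\tag{A.1}$$

These costs telescope. The stock thus depends only on the current machine and output clauses, however many rewritings have been made.

**The path.** Write $H_i=H_i(\mathbf n)$. First, for each $i\ge2$, rewrite $H_i$ output clauses from $\omega o_1$ to $\omega o_i$. Each such rewriting has net cost $[zo_i]-[zo_1]$, and $n\ge H_i$ stores $zo_i$ are available. Afterwards the stock contains $n-H_i$ stores $zo_i$ for every $i$, including $i=1$, and $n_j$ stores $z\iota_j$ for every $j$. This is one store $zx$ for each word $x$ of $\Delta(\mathbf n,H)$.

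Next, let the first machine clause retrace the run of $\gamma(\mathbf n,H,L)$. A store $zx$ with $x\in\Sigma$ is involved only in a reversed deletion $\mathsf q'{\dashv}\to\mathsf q{\dashv}x$, which uses one. There are exactly enough of these stores.

It remains to check the coordinates in $Z_0$, which start at $Kn-1$ or more. By Lemma 4.1, the machine clause always has length $O(n)$. By (A.1), these coordinates stay within $Cn$ of their initial values, also during each rewriting. The constant $C$ does not depend on $K$, so any $K\ge C+1$ makes the path feasible. ∎

### A.2. Equilibrium and false equilibrium, proof of Theorem 6.1

**Heights.** By Lemma 4.1, a machine clause of type $(\mathbf m,H,k)$ contains at least $m_j$ words $\iota_j$. The whole text contains $n_j$ of them. So the sizes of the machines add up to at most $n$.

Let $\Omega_H$ be the set of states containing a machine of size $n$ with symbol $H$. In such a state $\mathbf m=\mathbf n$, and all other machines have size and height zero.

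The text contains $n$ words $o_i$, and at least $n-H_i(\mathbf n)$ of them lie in the deposit of the large machine. So at most $H_i(\mathbf n)$ sentences end with $o_i$. All $n$ sentences end with an output word and $\sum_iH_i(\mathbf n)=n$, which forces equality:

$$\text{in every state of }\Omega_H,\text{ exactly }H_i(\mathbf n)\text{ sentences end with }o_i.\tag{A.2}$$

Outside $\Omega_F\cup\Omega_G$, all sizes are at most $n-1$. A machine of size $m\ge1$ has height at most $(2m+1)^3$, and $(2m+1)^3/m$ is increasing. For such states,

$$V(X)\le\frac{n(2n-1)^3}{n-1}=8n^3-4n^2+2n+\frac n{n-1}\le8n^3-n^2.\tag{A.3}$$

On $\Omega_G$ we have $V\le8n^3=V(X_G)$, while $V(X_F)=(2n+1)^3\ge8n^3+n^2$.

**Part (a).** The invariant law $\pi$ of $P$ is proportional to $w$. Forgetting the order of the sentences maps it to $\widehat q$. By Proposition 5.1,

$$\pi(\Omega\setminus\Omega_F)\le\frac{w(\Omega\setminus\Omega_F)}{w(X_F)}\le e^{Cn}\rho^{-n^2}.$$

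Together with (A.2), this proves (a).

**The barrier.** Let $B\subset\Omega_F$ be the set of states whose large machine has $k\ge3^n$. Put $U=\Omega\setminus(\Omega_G\cup B)$. States of $\Omega_F\setminus B$ have negative height, so $V\le8n^3-n^2$ on all of $U$.

Let $N_t(\cdot)$ count the visits to a set at times $1,\dots,t$. By (A.2),

$$\mathbb E\,\|\ell(Q_t)-G(\mathbf n)/n\|\le\mathbb P\bigl(N_t(B)>0\bigr)+\frac{\mathbb E\,N_t(U)}t.\tag{A.4}$$

Reversibility gives, for all $j$,

$$P^j(X,Y)\le w(Y)/w(X).\tag{A.5}$$

By Lemma 4.2, the chain can enter $B$ only at a state whose large machine has $k\in\{3^n,3^n+1\}$. Such a state has height at most $1-3^n$. Both $X_0$ and $X_G$ lie outside $B$ and have nonnegative height. From either of them, (A.5) gives

$$\mathbb P\bigl(N_t(B)>0\bigr)\le t\,e^{Cn}\rho^{\,1-3^n}.\tag{A.6}$$

For $t\le\exp(2^n)$ and $n$ large, this is at most $e^{-n^2}$.

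**Part (c).** Start from $X_G$. By (A.5),

$$\mathbb E\,N_t(U)\le t\,\frac{w(U)}{w(X_G)}\le t\,e^{Cn}\rho^{-n^2}.\tag{A.7}$$

With (A.4) and (A.6), this proves (c).

**Part (b).** Start from $X_0$, and let $\tau$ be the hitting time of $X_G$. By the strong Markov property, (A.7) bounds the expected number of visits to $U$ between times $\tau$ and $t$. It remains to count the visits before $\tau$.

Let $g(X,Y)$ be the expected number of visits to $Y$ before $\tau$, starting from $X$. Reversibility and the strong Markov property give

$$\frac{g(X_0,Y)}{w(Y)}=\frac{g(Y,X_0)}{w(X_0)}\le\frac{g(X_0,X_0)}{w(X_0)}.$$

The last ratio is the effective resistance between $X_0$ and $X_G$ for the conductances $w(X)P(X,X')$. It is at most the sum of the resistances along any path joining them [12, Chapter 9].

Take the path of Lemma 4.3 and erase its loops. It has at most $e^{Cn}$ edges. All signs for the symbol $G$ are positive, so $V\ge0$ along the path, and each edge has conductance at least $e^{-Cn\log n}$. Therefore

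$$\sum_{Y\in U}g(X_0,Y)\le e^{Cn\log n}\,w(U)\le e^{Cn^3}.$$

For $t\ge\exp(n^4)$, these visits contribute at most $e^{Cn^3-n^4}$ to (A.4). This proves (b). ∎

### A.3. The general upper bound, proof of Theorem 7.1(a)

A text of $W$ words can be described by listing its words and marking those that end a sentence. Its class therefore has at most $M=(2|D|)^W$ elements.

One step uses at most $2W$ splits and as many merges. At most $|\mathcal R|W$ splits are available at any time, so each has probability at least $\min\lambda/(|\mathcal R|W\max\lambda)$. At most $(2W)^2$ merges are available at any time. Conditioning on ending with a text can only increase the probability of a successful path. Hence every positive entry of $q$ is at least $\eta=(CW)^{-6W}$.

The diagonal entries are positive, so all entries of $q^M$ within the class are at least $\eta^M$. By Doeblin's argument, for every $\mathcal T'$ in the class,

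$$\|q^j(\mathcal T',\cdot)-\widehat q\|\le(1-\eta^M)^{\lfloor j/M\rfloor}.$$

Fix a text $\mathcal S$ in the class and put $f=\mathbf 1_{\{\mathcal S\}}-\widehat q(\mathcal S)$. Then $|\mathbb E f(\mathcal T_i)f(\mathcal T_{i+j})|\le(1-\eta^M)^{\lfloor j/M\rfloor}$, and summing gives

$$\mathbb E\Bigl(\frac1t\sum_{i=1}^tf(\mathcal T_i)\Bigr)^2\le\frac{2M}{t\,\eta^M}.$$

Apply the Cauchy–Schwarz inequality and sum over $\mathcal S$. Passing from laws on texts to laws on sentences does not increase total variation, so

$$\mathbb E\,\|Q_t-\widehat Q_{\mathcal R,\mathcal T}\|\le M\sqrt{\frac{2M}{t\,\eta^M}}.$$

This is at most $1/4$ for all $t\ge32M^3\eta^{-M}$, and this threshold is at most $\exp(e^{CW})$ for a suitable $C$. ∎
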